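\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\begin{center}
{\LARGE\bfseries Short, Elementary Proofs for Exact Sensitivity Analysis of Contingency Tables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An exact sensitivity analysis of a contingency table maximizes a null tail probability over all values of an unmeasured confounder. Under the generic bias model, Chiu and Kang (2025) reduced this problem to polynomially many candidates for count-based tests, to $N+1$ candidates for ordinal tests, and to one candidate for sign-score tests. We give short, self-contained proofs of these results and of their formula for the null distribution. We replace the treatment assignment by a random subset of the subjects and compare subsets that differ by one exchange. No lattice, Holley inequality, or composition theorem is needed. The argument also sharpens the ordinal result: the confounder can be set to zero at the lowest outcome level and to one at the highest. The sign-score theorem is then the special case of two outcome levels.
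\end{abstract}

\section{Introduction}

\subsection{Motivation: Worst-Case Unmeasured Confounders in Contingency Tables}

An association between a categorical treatment and a categorical outcome may be due to a confounder that was never recorded. A sensitivity analysis addresses this by reporting the largest $p$-value that a confounder of bounded strength could produce. With $N$ subjects, that is a non-convex maximization over $[0,1]^N$, so an exact analysis depends on knowing where the maximum lies.

For a binary treatment, \citet{RK} located the maximum at a corner of the cube ordered like the outcomes. For binary outcomes, a single maximizer is identified through the lattice inequality of \citet{Holley}; see \citet[Chapter 4]{R02} for binary treatments and \citet{ZSH} for treatment doses. \citet{CK} treated $I\times J$ tables under an extension of the generic bias model of \citet{R06}. Their Theorems 1--3 locate the maximum for three classes of tests, and their Theorem 4 evaluates it.

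Each of those four theorems has its own proof. Theorem 1 uses a derivative calculation and a construction of permutation matrices. Theorem 2 uses the composition theorem for arrangement-increasing functions of \citet{HPS}. Theorem 3 builds a distributive lattice of sorted assignments and verifies Holley's condition through a factorial inequality and an exponential inequality. Theorem 4 specializes two general counting formulas.

\subsection{Our Contributions: One Reduction and One Coupling}

We prove all four theorems from one representation. The confounder affects only the \emph{set} of subjects who receive the treatment levels it favors, and this set is a conditional Bernoulli sample. Theorem~\ref{thm:count} follows by writing the sampling weights as averages of corner weights, and Theorem~\ref{thm:formula} by counting sets. For Theorems~\ref{thm:ordinal} and~\ref{thm:sign}, we use the fact that forcing one subject into the sample displaces exactly one other subject. If the incoming subject has the highest outcome, the exchange cannot lower the chance that an ordinal test rejects.

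That last step replaces the whole lattice argument. It also applies to any number of outcome levels, so it gives a smaller candidate set for ordinal tests than the one in \citet{CK}. The same coupling covers nondecreasing dose weights; see Section~\ref{sec:ext}.

Several ingredients are borrowed. \citet[Section C.3]{CK} merge the treatment levels into two groups to prove their Theorem 4, but not to solve the maximization. The coupling is that of \citet[Lemma 2.2]{BBKM} and is an instance of stochastic covering \citep{PP}. We verify it by fixing the intersection and symmetric difference of two samples, a device found, for example, in \citet{RS}. Sorting by pairwise exchanges is the usual rearrangement argument behind \citet{HPS}. Our contribution is the resulting proof and the sharper ordinal theorem. None of the cited results is assumed.

\section{Setup}

\subsection{Notation}

Subject $s\in\{1,\ldots,N\}$ has treatment $Z_s\in\{1,\ldots,I\}$ and outcome $r_s\in\{1,\ldots,J\}$, where $I,J\ge2$. The table $\mathbf N$ has entries $N_{ij}=|\{s:Z_s=i,\ r_s=j\}|$, row totals $N_{i\cdot}>0$, and column totals $N_{\cdot j}$. In particular, $N\geq 2$. Let $\mathcal Z$ be the set of assignments $\zz$ with these row totals. We write $C+a$ for a set $C$ with a new element $a$ added, and $C-a$ for $C$ with its element $a$ removed.

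\subsection{Review: The Sharp Null and Three Classes of Tests}

Under Fisher's sharp null of no effect, the outcomes are fixed and only $\mathbf Z$ is random. We label the subjects so that $r_1\le\cdots\le r_N$.

\begin{defn}[Count-Based, Ordinal, and Sign-Score Statistics]
A statistic $T$ is count-based if it depends on the data only through $\mathbf N$. It is ordinal if $T=\sum_{i,j}w_iv_jN_{ij}=\sum_s w_{Z_s}v_{r_s}$ with $w_1\le\cdots\le w_I$ and $v_1\le\cdots\le v_J$. It is a sign-score statistic if, in addition, $J=2$ and $(v_1,v_2)=(0,1)$.
\end{defn}

\subsection{Model for Sensitivity Analysis}

Fix $\gamma\ge0$ and $\boldsymbol\delta\in\{0,1\}^I$, and put $\Gamma=e^\gamma$. For subjects with common observed covariates and unmeasured confounders $\uu\in[0,1]^N$, the generic bias model, conditional on the row totals, is
\begin{equation}\label{eq:model}
\PP_{\uu}(\mathbf Z=\zz)\ \propto\ \exp\Big(\gamma\sum_{s=1}^N\delta_{z_s}u_s\Big),\qquad \zz\in\mathcal Z.
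\end{equation}
If $\boldsymbol\delta$ is constant, this law does not depend on $\uu$. Like \citet{CK}, we exclude that case.

\section{Sensitivity Analysis for an $I$ by $J$ Table}

\subsection{The Null Distribution as an Average over Subsets}

Fix a count-based statistic $T$ and a threshold $c$. The quantity to be maximized over $[0,1]^N$ is $\alpha(\uu)=\PP_\uu(T\ge c)$. Define
\[
B(\zz)=\{s:\delta_{z_s}=1\},\qquad \overline N=\sum_{i:\delta_i=1}N_{i\cdot},\qquad \lambda_s=e^{\gamma u_s},\qquad \lambda^B=\prod_{s\in B}\lambda_s .
\]
The set $B(\zz)$ always has size $\overline N$, with $0<\overline N<N$, and the weight of $\zz$ in \eqref{eq:model} is $\lambda^{B(\zz)}$. Each set $B$ of size $\overline N$ arises from the same number of assignments, namely
\[
\kappa_0=\frac{\overline N!\,(N-\overline N)!}{\prod_i N_{i\cdot}!}.
\]
Let $H(B)$ be the fraction of those assignments with $T\ge c$. This fraction does not involve $\uu$, and
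\begin{equation}\label{eq:subset}
\alpha(\uu)=\frac{1}{D(\uu)}\sum_{|B|=\overline N}H(B)\lambda^B,\qquad D(\uu)=\sum_{|B|=\overline N}\lambda^B .
\end{equation}
A random set of fixed size with probabilities proportional to $\lambda^B$, for positive weights $\lambda_s$, is called a \emph{conditional Bernoulli sample}. Thus $\alpha(\uu)$ is the mean of $H$ over such a sample.

\subsection{Finding the Worst-Case Null Distribution}

For $\uu\in\{0,1\}^N$, let $\overline u_j$ count the subjects with $r_s=j$ and $u_s=1$. Call two binary vectors equivalent if all $J$ of these counts agree, and let $\mathcal U_{\rm C}$ be the set of equivalence classes. Theorems~\ref{thm:count}--\ref{thm:formula} are numbered as in \citet{CK} and are proved in Appendix~\ref{app:main}.

\begin{thm}[Count-Based Test Statistics]\label{thm:count}
Let $T$ be count-based.
\begin{itemize}
\item[(i)] The maximum of $\alpha$ over $[0,1]^N$ is attained in $\{0,1\}^N$.
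\item[(ii)] Equivalent binary vectors give the same value of $\alpha$.
\item[(iii)] The maximum can be found by evaluating one vector from each class in $\mathcal U_{\rm C}$.
\item[(iv)] $|\mathcal U_{\rm C}|=\prod_j(N_{\cdot j}+1)\le N^J$.
\end{itemize}
\end{thm}

For ordinal tests, let $\mathcal U_{\rm O}$ consist of the $N+1$ nondecreasing vectors in $\{0,1\}^N$. Let $\mathcal U_{\rm O}^*$ consist of those among them that begin with at least $N_{\cdot1}$ zeros and end with at least $N_{\cdot J}$ ones.

\begin{thm}[Ordinal Test Statistics]\label{thm:ordinal}
Let $T$ be ordinal and let $\delta_1\le\cdots\le\delta_I$.
\begin{itemize}
\item[(i)] On $[0,1]^N$, $\alpha$ is nondecreasing in $u_b$ if $r_b=J$, and nonincreasing in $u_b$ if $r_b=1$.
\item[(ii)] The maximum of $\alpha$ over $[0,1]^N$ is attained in $\mathcal U_{\rm O}$. It is even attained in $\mathcal U_{\rm O}^*$, which has $N-N_{\cdot1}-N_{\cdot J}+1$ elements.
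\end{itemize}
\end{thm}

The first sentence of (ii) is Theorem 2 of \citet{CK}; the rest is additional. For the two tables in their data analysis, the number of candidates falls from 95 to 41 and from 113 to 44. When $J=2$, part (i) settles every coordinate, which proves the next theorem.

\begin{thm}[Sign-Score Test Statistics]\label{thm:sign}
Let $T$ be a sign-score statistic and let $\delta_1\le\cdots\le\delta_I$. For every $c$, the maximum of $\alpha$ over $[0,1]^N$ is attained at the vector $\uu^+$ with $u_s^+=0$ when $r_s=1$ and $u_s^+=1$ when $r_s=2$.
\end{thm}

\subsection{Computing the Exact Worst-Case P-Value}

It remains to evaluate $\alpha$ at a binary vector. Let $\Omega$ be the set of nonnegative integer tables $\tb$ with the given margins and $T(\tb)\ge c$. Put
\[
\overline u=\sum_j\overline u_j,\qquad \overline t_j=\sum_{i:\delta_i=1}t_{ij},\qquad \kappa(\tb)=\prod_{j=1}^J\frac{\overline t_j!\,(N_{\cdot j}-\overline t_j)!}{\prod_i t_{ij}!}.
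\]

\begin{thm}[Formula for the Null Distribution]\label{thm:formula}
For count-based $T$ and $\uu\in\{0,1\}^N$,
\[
\alpha(\uu)=\frac{\displaystyle\sum_{\tb\in\Omega}\kappa(\tb)\sum_{n_1,\ldots,n_J}\Gamma^{n_1+\cdots+n_J}\prod_{j=1}^J\binom{\overline u_j}{n_j}\binom{N_{\cdot j}-\overline u_j}{\overline t_j-n_j}}
{\displaystyle\kappa_0\sum_q\Gamma^q\binom{\overline u}{q}\binom{N-\overline u}{\overline N-q}},
\]
where $n_1,\ldots,n_J$ and $q$ range over the integers for which the binomial coefficients are nonzero.
\end{thm}

\begin{corollary}[Binary Outcomes]\label{cor:hyper}
In Theorem~\ref{thm:sign}, the second column of the table has a multivariate extended hypergeometric law under $\uu^+$. That is, among vectors with $\sum_i y_i=N_{\cdot2}$,
\[
\PP_{\uu^+}(N_{12}=y_1,\ldots,N_{I2}=y_I)\ \propto\ \prod_i\binom{N_{i\cdot}}{y_i}e^{\gamma\delta_iy_i}.
\]
\end{corollary}

\section{Extension to Dose Weights}\label{sec:ext}

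\citet{CK} remark that their sign-score results do not require $\boldsymbol\delta$ to be binary. The resulting model is the dose model for which \citet{ZSH} found the worst case through Holley's inequality. Representation \eqref{eq:subset} is no longer available, but the coupling still gives a short proof, which is in Appendix~\ref{app:dose}.

\begin{proposition}[Nondecreasing Dose Weights]\label{prop:dose}
Theorem~\ref{thm:sign} and Corollary~\ref{cor:hyper} remain true when $\delta_1,\ldots,\delta_I$ are replaced by any real numbers $\phi(1)\le\cdots\le\phi(I)$.
\end{proposition}

\section{Discussion and Summary}

Under generic bias, the treatment levels and the test enter the maximization only through $\overline N$ and the function $H$. Symmetry of $H$ within outcome levels gives the polynomial candidate set. Monotonicity of $H$ under an exchange gives both the ordinal and the sign-score results. The coupling does not identify the displaced subject, so it determines the confounder only at the two extreme outcome levels. This is why our argument leaves a search when $J>2$ and none when $J=2$.

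\appendix
\section*{Supplementary Material}

\section{Proofs of the Main Results}\label{app:main}

\subsection{Exchanging Two Subjects}

\begin{lem}\label{lem:exchange}
\textup{(a)} If a permutation $\sigma$ of the subjects preserves outcomes, then $H(\sigma B)=H(B)$.

\textup{(b)} Let $T$ be ordinal and $\boldsymbol\delta$ nondecreasing. If $|C|=\overline N-1$ and $a,b\notin C$ are distinct subjects with $r_a\le r_b$, then $H(C+a)\le H(C+b)$.
\end{lem}

\begin{proof}
(a) Relabeling by $\sigma$ maps the assignments with set $B$ bijectively to those with set $\sigma B$, and it preserves the table.

(b) Exchanging the treatments of $a$ and $b$ maps the assignments with set $C+a$ bijectively to those with set $C+b$. Before the exchange, $\delta_{z_a}=1>0=\delta_{z_b}$, so $z_a>z_b$. Hence $T$ changes by $(w_{z_a}-w_{z_b})(v_{r_b}-v_{r_a})\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

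Given $\uu\in[0,1]^N$, choose $p_s\in[0,1]$ with $\lambda_s=1-p_s+p_s\Gamma$. Let $\mathbf U$ have independent Bernoulli$(p_s)$ coordinates. Then $\lambda^B=\EE\prod_{s\in B}\Gamma^{U_s}$ for every $B$, so \eqref{eq:subset} gives
\[
\alpha(\uu)=\frac{\EE[D(\mathbf U)\alpha(\mathbf U)]}{\EE[D(\mathbf U)]}.
\]
This is a weighted average of the values of $\alpha$ at binary vectors, which proves (i).

Equivalent binary vectors differ by a permutation within outcome levels. By Lemma~\ref{lem:exchange}(a), such a permutation only reorders the terms in \eqref{eq:subset}. This proves (ii), and (iii) follows.

Finally, a class is specified by choosing each $\overline u_j$ in $\{0,\ldots,N_{\cdot j}\}$. By the AM--GM inequality and $N,J\ge2$, we have $\prod_j(N_{\cdot j}+1)\le(N/J+1)^J\le N^J$. \qed

\subsection{Forcing In One Subject Displaces One Other}

\begin{lem}[\citealp{BBKM}]\label{lem:coupling}
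Let $B$ be a conditional Bernoulli sample from $\{1,\ldots,N\}$ with $0<|B|<N$, and fix an element $b$. There are a random set $C$ and a random element $a\ne b$, with $a,b\notin C$, such that $C+b$ has the law of $B$ given $b\in B$, and $C+a$ has the law of $B$ given $b\notin B$.
\end{lem}

\begin{proof}
Draw $B_1$ and $B_0$ independently from the laws given $b\in B$ and given $b\notin B$, respectively. Put $C=B_1-b$, and choose $a$ uniformly from $B_0\setminus B_1$. We must show that $C+a$ has the law of $B_0$.

Condition on $K=B_1\cap B_0$ and on the symmetric difference $\Delta$ of $B_1$ and $B_0$. Then $b\in\Delta$ and $|\Delta|=2d$ for some $d\ge1$. Every compatible pair $(B_1,B_0)$ has the same weight $\lambda^{B_1}\lambda^{B_0}=(\lambda^K)^2\lambda^\Delta$. Therefore $C\setminus K$ is a uniform $(d-1)$-subset of $\Delta-b$, and its complement there, $B_0\setminus K$, is a uniform $d$-subset. Adding the uniformly chosen new element $a$ to $C\setminus K$ also gives a uniform $d$-subset of $\Delta-b$. So $C+a$ and $B_0$ have the same conditional law, and hence the same law.
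\end{proof}

\subsection{Proof of Theorems~\ref{thm:ordinal} and~\ref{thm:sign}}

(i) Let $B=B(\mathbf Z)$ and $p=\PP_\uu(b\in B)$. By \eqref{eq:subset} and Lemma~\ref{lem:coupling},
\[
\alpha(\uu)=p\,\EE[H(C+b)]+(1-p)\,\EE[H(C+a)].
\]
The two expectations are the means of $H(B)$ given $b\in B$ and given $b\notin B$, so neither depends on $u_b$. The odds $p/(1-p)$ are proportional to $\lambda_b$, so $p$ is nondecreasing in $u_b$. If $r_b=J$, then $r_a\le r_b$ always, and Lemma~\ref{lem:exchange}(b) shows that the first expectation is at least the second. If $r_b=1$, the inequality is reversed. This proves (i), and with it Theorem~\ref{thm:sign}.

(ii) By Theorem~\ref{thm:count}(i), some binary $\uu$ is a maximizer. If it is not sorted, there are $a<b$ with $u_a=1$ and $u_b=0$. Exchanging these two entries leaves $D(\uu)$ unchanged and changes the sum $\sum_B H(B)\lambda^B$ in \eqref{eq:subset} by
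\[
(\Gamma-1)\sum_{\substack{|C|=\overline N-1\\ a,b\notin C}}\lambda^C\,\{H(C+b)-H(C+a)\},
\]
which is nonnegative by Lemma~\ref{lem:exchange}(b). Each exchange increases $\sum_s s\,u_s$, so finitely many exchanges lead to a maximizer in $\mathcal U_{\rm O}$. By (i), we may now set its first $N_{\cdot1}$ entries to zero and its last $N_{\cdot J}$ entries to one. The result is a maximizer in $\mathcal U_{\rm O}^*$. A member of this set is determined by its number of ones, which ranges from $N_{\cdot J}$ to $N-N_{\cdot1}$. \qed

\subsection{Proof of Theorem~\ref{thm:formula} and Corollary~\ref{cor:hyper}}

For binary $\uu$, a set $B$ containing $q$ subjects with $u_s=1$ has weight $\Gamma^q$. There are $\binom{\overline u}{q}\binom{N-\overline u}{\overline N-q}$ such sets, and each arises from $\kappa_0$ assignments. So the stated denominator is the total weight of $\mathcal Z$.

To form an assignment with table $\tb$, first choose the $\overline t_j$ members of $B$ at each outcome level $j$. If $n_j$ of them have $u_s=1$, there are $\binom{\overline u_j}{n_j}\binom{N_{\cdot j}-\overline u_j}{\overline t_j-n_j}$ choices at that level, and the weight is $\Gamma^{n_1+\cdots+n_J}$. Then distribute the members and non-members of $B$ among their treatment levels, which can be done in $\kappa(\tb)$ ways. Summing over the $n_j$ and over $\tb\in\Omega$ gives the numerator.

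For the corollary, exactly $N_{\cdot1}!\,N_{\cdot2}!/\prod_i y_i!\,(N_{i\cdot}-y_i)!$ assignments have second column $(y_1,\ldots,y_I)$. Each has weight $\exp(\gamma\sum_i\delta_iy_i)$ under $\uu^+$. \qed

\section{Proof for Dose Weights}\label{app:dose}

This appendix is not needed for Theorems~\ref{thm:count}--\ref{thm:formula}. Call a function $f$ on the $m$-subsets of $\{1,\ldots,N\}$ \emph{increasing} if $f(C+a)\le f(C+b)$ whenever $a<b$ lie outside $C$. The next lemma is a case of the inequality of \citet{FKG}. Given Lemma~\ref{lem:coupling}, it follows from the standard induction for the inequality of \citet{Harris}.

\begin{lem}\label{lem:cov}
If $S$ is a conditional Bernoulli sample of size $m$ and $f,g$ are increasing, then $\operatorname{Cov}\{f(S),g(S)\}\ge0$.
\end{lem}

\begin{proof}
Use induction on $N$. The cases $m=0$ and $m=N$ are trivial. Otherwise, condition on whether $N\in S$. In either case $S\setminus\{N\}$ is a conditional Bernoulli sample from $\{1,\ldots,N-1\}$, and $f,g$ are increasing functions of it. So both conditional covariances are nonnegative. By Lemma~\ref{lem:coupling} with $b=N$, each of $f$ and $g$ has at least as large a mean given $N\in S$ as given $N\notin S$. The conditional means therefore have nonnegative covariance, and the law of total covariance completes the proof.
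\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dose}]
Create $N$ slots with treatment levels $i_1\le\cdots\le i_N$, using level $i$ exactly $N_{i\cdot}$ times. Draw a bijection $\pi$ from subjects to slots with probability proportional to $\exp\{\gamma\sum_su_s\phi(i_{\pi(s)})\}$. Every assignment arises from $\prod_iN_{i\cdot}!$ bijections, so $Z_s=i_{\pi(s)}$ follows the dose model.

Let $R=\{s:r_s=2\}$ and $S=\pi(R)$. Then $T=\sum_{k\in S}w_{i_k}$, so the indicator $f(S)$ of $T\ge c$ is increasing. Also,
\[
\PP_\uu(S)\ \propto\ L(S)\prod_{k\in S}e^{\gamma\phi(i_k)},\qquad
L(S)=\sum_{\pi:\,\pi(R)=S}\exp\Big\{\gamma\sum_s(u_s-u_s^+)\phi(i_{\pi(s)})\Big\}.
\]
When $\uu=\uu^+$, $L$ is constant, so $S$ is a conditional Bernoulli sample under $\uu^+$.

For general $\uu$, the function $-L$ is increasing. Indeed, for $a<b$, exchanging the occupants of slots $a$ and $b$ matches the terms of $L(C+a)$ with those of $L(C+b)$. It moves some $s\in R$ up and some $s'\notin R$ down, so the exponent changes by
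\[
\gamma\{\phi(i_b)-\phi(i_a)\}(u_s-1-u_{s'})\le0 .
\]
Lemma~\ref{lem:cov} now gives
\[
\alpha(\uu)=\frac{\EE_{\uu^+}[f(S)L(S)]}{\EE_{\uu^+}[L(S)]}\le\EE_{\uu^+}[f(S)]=\alpha(\uu^+).
\]
The proof of Corollary~\ref{cor:hyper} holds unchanged with $\phi(i)$ in place of $\delta_i$.
\end{proof}

\end{document}
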